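# PAYING WITH LEFTOVER NOISE: FREE SCALE STATISTICS UNDER CLIENT-LEVEL LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Once an update is clipped, its release does not depend on its norm. Adaptive clipping under client-level local differential privacy (LDP) therefore buys a separate scale statistic with a share of the budget. We ask whether that payment is necessary when the statistic may depend on the noise the client has already drawn. It is not. After $T$ adaptive clipped Gaussian updates, a client can send an informative message while the updates and their tight $(\varepsilon,\delta)$ stay **exactly** the same. At $(8,\,1.0\times10^{-5})$ it sends one bit with error below 0.7%. Sending that bit with independent coins would raise $\delta$ to 0.08.

We then determine what is free in the middle of training. For small $\delta$ and high dimension, a finite channel used after a fraction $s$ of the rounds is asymptotically free if its LDP level is below $\varepsilon(1-\sqrt{1-s})$ and its two-sided maximal leakage is below $\varepsilon(1-\sqrt{1-3s/4})$. Both thresholds are sharp, and we give the optimal exponent of $\delta$ beyond them. As applications, the noise overhead of online scale reports falls from a constant to $O(1/\log(1/\delta))$, and start-up calibration becomes exactly free if one noise coordinate per round is drawn in advance.

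## 1 INTRODUCTION

Under client-level LDP each client clips its update to a radius $C$ and adds Gaussian noise proportional to $C$. Adaptive clipping sets $C$ from the update scale (Andrew et al., 2021). *Escaping Silent Failure* (Anonymous, 2027; ESF below) shows that the natural rules cannot read this scale from the released norms. Its first design law is to pay for a separate statistic, and its experiments spend 20% of the budget on one. Three obstacles suggest that some payment is unavoidable.

**Obstacle 1: composition is tight.** The privacy curve of the Gaussian updates is known exactly, and so is the cost of composing them with another mechanism (Kairouz et al., 2015; Balle & Wang, 2018; Dong et al., 2022). A better accountant cannot help.

**Obstacle 2: a clipped update has no spare sensitivity.** Counts and second moments can sometimes accompany a Gaussian release at no cost (Fitzsimons et al., 2024; Kalinin et al., 2025). Those constructions preserve the whole Gaussian curve. No construction that does so can reveal the norm of a clipped update (Proposition 1).

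**Obstacle 3: the public output shows no unspent budget.** Ex-post accounting refunds budget when an output is harmless for every pair of inputs (Ligett et al., 2017; Hartmann et al., 2022; Pan, 2023). For one Gaussian update with multiplier $\kappa$ in dimension $d$, the worst pair has realized loss about $2\sqrt d/\kappa$. This is 47 for ESF's MLP at $\kappa=12$.

The client, however, knows its own noise. It can compute the likelihood ratio of its messages against pure noise. That ratio is almost always far from the values responsible for $\delta$, and the client can spend the distance without announcing it. Our contributions:

1. **An exactly free statistic.** A message sent after the last update can leave the tight $\delta$ unchanged, for every dimension, horizon and adaptive training rule (Theorem 1).
2. **A characterization of what is free, and when.** We find the optimal exponent of $\delta$ for delivering a given channel at a given time (Theorem 2). The converse covers arbitrary use of the client's past noise. It shows that the rule of Theorem 1 has asymptotically optimal accuracy (Corollary 1).
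3. **The residual price.** With fresh noise, no informative statistic sent before the last update is exactly free. At time fraction $s$ it adds at least $\delta^{1/(1-s)+o(1)}$ (Theorem 3).
4. **Two algorithms.** We gate ESF's online reports (Theorem 4) and give a free start-up calibration (Theorem 5).

## 2 Setting: Side Messages under Client-Level LDP

**Protocol.** Consider one client with dataset $D$. In round $t=1,\dots,T$ it clips its update $\Delta_t$ to the public radius $C_t$ and adds $\mathcal N(0,\kappa^2C_t^2I_d)$. Dividing by $\kappa C_t$, the release is

$$Y_t=x_t/\kappa+Z_t,\qquad \|x_t\|\le1,\qquad Z_t\sim\mathcal N(0,I_d).\tag{1}$$

Here $x_t$ is an arbitrary function of $D$ and the public history.

**Definition 1** (Extension)**.** *An* extension *sends the updates (1) together with side messages. A side message may depend on $D$, the history, private coins and past noise. The noise is* fresh*: $Z_t$ is independent of everything generated before it.*

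**Threat model and privacy semantics.** The adversary sees the whole transcript, and any two datasets are neighbours. We condition on the server's coins and on the other clients' data and coins. With $P_D$ the law of the transcript, the tight privacy parameter at level $\varepsilon>0$ is

$$\delta=\sup_{D,D'}\sup_A\,\big[P_D(A)-e^\varepsilon P_{D'}(A)\big].$$

Put $V=T/\kappa^2$ and $\mu=2\sqrt V$. For $\ell\sim\mathcal N(\nu^2/2,\nu^2)$ define

$$G(x,\nu)=\mathbb E(1-e^{x-\ell})_+=\Phi\big(\tfrac\nu2-\tfrac x\nu\big)-e^x\,\Phi\big(-\tfrac\nu2-\tfrac x\nu\big).$$

The updates alone have worst-case parameter $\delta_0=G(\varepsilon,\mu)$. All asymptotic statements fix $\varepsilon$ and let $\mu\to0$, so that $\delta_0\to0$. The values of $T$, $\kappa$ and $d$ may vary.

**Labels.** The statistic to be conveyed is a *label* $a$ in a finite set, such as the order of magnitude of $\|\Delta_t\|$. Lower bounds use the following assumption. Upper bounds do not need it.

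**Assumption 1.** *For each label and each sequence of unit vectors, some dataset has that label and those $x_1,\dots,x_T$, whatever the history.*

This models fully clipped clients whose scale is unrelated to their direction. It implies $\delta\ge\delta_0$ for every extension, by comparing $x_t\equiv e_1$ with $x_t\equiv-e_1$.

**The score.** The client pads $x_t$ to the unit vector $\bar x_t=(x_t,\sqrt{1-\|x_t\|^2})$. It privately simulates the extra coordinate of $\bar Y_t=\bar x_t/\kappa+\bar Z_t$ and keeps the scalar

$$L_t=\frac1\kappa\sum_{j\le t}\langle\bar x_j,\bar Y_j\rangle .$$

Since each $\bar x_j$ is a predictable unit vector, $L_t\sim\mathcal N(t/\kappa^2,t/\kappa^2)$ for every dataset. The score is never released.

## 3 Why the Usual Accounting Must Charge

Say that an extension *separates scales by $\tau$ at round $t$* if two datasets, both with $x_j\equiv e_1$, give transcripts through round $t$ whose laws are at total variation distance at least $\tau$.

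**Proposition 1** (Whole-curve accounting)**.** *Under Assumption 1, an extension that separates scales by $\tau$ has a pair of datasets with $\mathrm{KL}(P_D\|P_{D'})\ge(\mu^2+\tau^2)/2$. Hence $(\alpha,\alpha\Lambda)$-Rényi DP for all $\alpha>1$ requires $\Lambda\ge(\mu^2+\tau^2)/2$, and $\mu'$-Gaussian DP requires $\mu'^2\ge\mu^2+\tau^2$.*

The updates alone have $\Lambda=\mu^2/2$. ESF's first law is therefore correct for its accountant, however the statistic is designed. The next section shows that it fails for the $(\varepsilon,\delta)$ guarantee that the accountant is used to certify.

## 4 Three Rules for Free Statistics

### 4.1 Rule 1: after the last update, the price is zero

**Theorem 1** (An exactly free message)**.** *Fix a distribution $\pi$ and write $L=L_T$. After round $T$, let the client send a message whose conditional density $R$ with respect to $\pi$ satisfies*

$$|L+\log R|\le\varepsilon/2\ \text{ if } |L|\le\varepsilon/2,\qquad R\equiv1\ \text{ otherwise}.\tag{2}$$

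*Then $\delta\le\delta_0$. More generally, the transcript is $(\varepsilon',G(\varepsilon',\mu))$-LDP for every $\varepsilon'\ge\varepsilon$.*

*In particular, with $k$ labels the client may send the true label with probability*

$$p(L)=\max\Big\{\frac1k,\ \min\Big\{\frac{e^{\varepsilon/2-L}}k,\ 1-\Big(1-\frac1k\Big)e^{-\varepsilon/2-L}\Big\}\Big\},\tag{3}$$

*and a uniformly chosen wrong label otherwise. For every dataset its error probability is at most*

$$\mathrm{err}_k=\Big(1-\frac1k\Big)e^{-(\varepsilon+V)/2}+G\Big(\frac{\varepsilon-V}2-\log k,\ \sqrt V\Big).$$

As $\delta_0\to0$, the error of the free bit tends to $\frac12e^{-\varepsilon/2}$. A Gaussian statistic given the entire budget would have error $\Phi(-\mu/2)$, which tends to $\frac12$.

### 4.2 Rule 2: during training, two leakage thresholds decide

Let $W(y\mid a)>0$ be a channel from labels to a finite alphabet. Define

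$$\eta=\max_{y,a,a'}\log\frac{W(y\mid a)}{W(y\mid a')},\qquad
\lambda=\max\Big\{\log\sum_y\max_aW(y\mid a),\ -\log\sum_y\min_aW(y\mid a)\Big\}.$$

Thus $\eta$ is the pure LDP level of $W$. The two entries of $\lambda$ are its maximal leakage and maximal cost leakage (Issa et al., 2020). Always $\lambda\le\eta$.

A family of extensions *delivers $W$ at time $s$* if it sends one message $B$, just after round $t=sT$, with the following property. Uniformly in $D$, the law of $(a,B)$ is within $o(1)$ in total variation of the law obtained by drawing $B$ from $W(\cdot\mid a)$.

**Theorem 2** (Optimal exponent)**.** *Fix $s\in(0,1]$ and $W$ with $\eta<\varepsilon$. Put*

$$E=\min\Big\{1,\ \frac{(1-\eta/\varepsilon)^2}{1-s},\ \frac{(1-\lambda/\varepsilon)^2}{1-3s/4}\Big\},$$

*where the middle entry is $+\infty$ at $s=1$.*

*(i) Some family delivers $W$ at time $s$ with $\delta\le\delta_0^{E-o(1)}$. It has $\delta\le(1+o(1))\delta_0$ whenever*

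$$\eta<\varepsilon\big(1-\sqrt{1-s}\big)\quad\text{and}\quad\lambda<\varepsilon\big(1-\sqrt{1-3s/4}\big).\tag{4}$$

*(ii) Under Assumption 1, if $(d-1)T\mu^4\to\infty$, every family that delivers $W$ at time $s$ has $\delta\ge\delta_0^{E+o(1)}$.*

Reversing either inequality in (4) therefore costs a power of $1/\delta_0$. The dimension condition is $(d-1)T\gg\log^2(1/\delta_0)$.

With independent coins the exponent is $(1-\eta/\varepsilon)^2$ at every $s$, so no informative channel is free. Halfway through training, (4) allows $\eta$ up to $0.29\varepsilon$ and $\lambda$ up to $0.20\varepsilon$.

**Remark (where the thresholds come from).** The client uses $W$ when its score is small and sends a neutral message otherwise. If two datasets both use $W$, the past rounds barely distinguish them. Only the future rounds count, and they carry a fraction $1-s$ of the privacy-loss variance. If only one uses $W$, the other's score also counts, and this adds $s/4$.

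**Corollary 1** (Rule (3) is asymptotically optimal)**.** *Under the hypotheses of Theorem 2(ii), let a family of extensions have $\delta\le\delta_0^{1-o(1)}$. Any guess of one of $k$ labels from the transcript has worst-case success probability at most*

$$\min\{e^{\varepsilon/2}/k,\ 1-(1-1/k)e^{-\varepsilon/2}\}+o(1).$$

*Rule (3) attains this with $\delta=\delta_0$.*

### 4.3 Rule 3: before the last update, the price is never exactly zero

**Theorem 3** (Residual price)**.** *Under Assumption 1, an extension that separates scales by $\tau>0$ at a round $t<T$ has $\delta>\delta_0$. If $t=sT$ with $s\in[0,1)$ fixed and $\tau\ge\delta_0^{o(1)}$, then*

$$\delta-\delta_0\ge\delta_0^{1/(1-s)+o(1)}.$$

## 5 The Algorithms and Their Privacy Accounting

**Online reports.** ESF's client reports $\min\{\|\Delta_t\|^p,S_t\}$ with noise $\mathcal N(0,\kappa_C^2S_t^2)$, where $S_t$ is a public cap. Put $r=\kappa^2/(4\kappa_C^2)$. Composition multiplies the required update-noise power by $1+r$, and ESF uses $r=1/36$ and $r=1/4$. Algorithm 1 adds a private gate to this report. The server is unchanged.

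**Algorithm 1** Gated scale reports (client view)

**Require:** $\beta\in(0,1)$. Set $A=1+\sqrt{3\log(2/\beta)}$, $w=r/\kappa^2$ and $\ell=0$. In each round $t$:

1. Release $Y_t$ as in (1). Add $\langle\bar x_t,\bar Y_t\rangle/\kappa-1/(2\kappa^2)$ to $\ell$.
2. Set $g_t=\mathbf 1\{|\ell|\le A\sqrt t/\kappa\}$.
3. Set $c_t=2\min\{\|\Delta_t\|^p,S_t\}/S_t-1$ and $\bar c_t=(c_t,\sqrt{1-c_t^2})$.
4. Draw $\bar B_t\sim\mathcal N(g_t\sqrt w\,\bar c_t,I_2)$. Release $S_t(\tfrac12+\kappa_C\bar B_{t,1})$.
5. Add $g_t(\sqrt w\langle\bar c_t,\bar B_t\rangle-w/2)$ to $\ell$.

When $g_t=1$ the report is exactly ESF's. Otherwise it is centred at $S_t/2$.

**Theorem 4** (Gated reports)**.** *Let $r\le\frac12$, $V\le1$ and $\varepsilon/\mu\ge A+\frac32$. Then $\Pr(g_t=0)\le\beta$ for every dataset and round, and:*

*(i) $\delta\le K\delta_0$, where $K=1+12r\,e^{2(A+1/2)^2}$.*

*(ii) For fixed $\varepsilon$ and $\beta$, meeting a target $\delta\to0$ requires only $1+O(\log(2/\beta)/\log(1/\delta))$ times the noise power of the updates alone.*

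*(iii) If reports are sent only after round $sT$, with $s\in(0,1)$ fixed, then $\delta\le\delta_0+\delta_0^{1/(1-s)-o(1)}$.*

The exponent in (iii) is that of Theorem 3. At a given state, the gate changes the cohort's mean report by at most $\beta S_t/2$ in expectation.

**Start-up calibration.** ESF finds that calibration before training gives most of the benefit. Theorem 3 says that it cannot be exactly free with fresh noise. It becomes free if the client draws its final score first.

**Algorithm 2** Calibration with a pre-drawn score (client view)

1. Before training, compute the label $a$. Draw $\xi_1,\dots,\xi_T$ i.i.d. $\mathcal N(0,1)$.
2. Set $L=V+\sum_t\xi_t/\kappa$. Send a label $B$ by rule (3).
3. In round $t$, use the noise $\bar Z_t=\xi_t\bar x_t+(I-\bar x_t\bar x_t^\top)\bar Z_t'$, with $\bar Z'_t$ a fresh standard Gaussian.

**Theorem 5** (Free calibration)**.** *Algorithm 2 has $\delta\le\delta_0$, even when all later radii and models depend on $B$. Its transcript is within total variation $\mathrm{err}_k$ of that of a client who announces $a$ without error and then runs (1) with fresh noise.*

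## 6 Numerical Values

Table 1 takes $T=100$, $\varepsilon=8$ and $\kappa=12$. This multiplier is calibrated to the exact Gaussian curve, so none of the gain comes from slack in a Rényi conversion.

Table 1: Per-client error and privacy cost, evaluated from the closed forms. The Gaussian reports are given their easiest task, telling zero from the cap.

| Side message | Labels | Error | $\delta$ at $\varepsilon=8$ |
|---|---|---|---|
| None | 2 | 50% | $1.0\times10^{-5}$ |
| 100 Gaussian reports, 20% share | 2 | 34% | $1.3\times10^{-4}$ |
| Randomized response, independent coins | 2 | 0.7% | $8\times10^{-2}$ |
| Rule (3) | 2 | below 0.7% | $1.0\times10^{-5}$ |
| Rule (3) | 8 | below 3.2% | $1.0\times10^{-5}$ |

**Limitations.** "Free" refers to the guarantee at levels $\varepsilon'\ge\varepsilon$. The server does learn the label, and the privacy curve worsens at smaller $\varepsilon'$. Theorems 1 and 5 hold at all parameter values, but the optimality statements are asymptotic. The constant $K$ is too large to improve on composition at $\delta=10^{-5}$. We ran no training experiments.

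## 7 Deployment Guidance and Conclusion

Whether the scale statistic must be paid for depends on what is promised. If the promise is a Gaussian or linear Rényi curve, payment is necessary. If it is one pair $(\varepsilon,\delta)$, an end-of-run scale audit is exactly free, and so is a start-up calibration with a pre-drawn score. In between, (4) describes what can be sent. The score must stay private, and any later composition must use the extension's own curve rather than the Gaussian one.

## A Proofs

Write $\phi_u$ for the $\mathcal N(0,u)$ density, $\phi=\phi_1$, and $Z$ for a standard normal variable. The definition of $G$ gives

$$(1-e^{-\nu})\Pr(\ell>x+\nu)\le G(x,\nu)\le\Pr(\ell>x).$$

Hence, for fixed $x,c>0$,

$$G(x+o(1),c\mu)=\exp\Big(-\frac{x^2+o(1)}{2c^2\mu^2}\Big)=\delta_0^{\,x^2/(c\varepsilon)^2+o(1)}.\tag{5}$$

In upper bounds we give the adversary the padded coordinates, which can only increase $\delta$. The score of any dataset is then a function of the transcript.

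Let $Q$ be the transcript law under which all padded Gaussian messages are standard normal and any other side message has law $\pi$. The updates contribute the factor $e^{L_T-V/2}$ to $M_D=dP_D/dQ$. Under $Q$ the score increments are conditionally $\mathcal N(0,1/\kappa^2)$, so $L_T\sim\mathcal N(0,V)$ for every $D$.

### A.1 A bound that treats the two datasets separately

**Lemma 1.** *Let $h=e^{(\varepsilon-V)/2}$. For all $D,D'$ and all events $A$,*

$$P_D(A)-e^\varepsilon P_{D'}(A)\le\mathbb E_Q(M_D-h)_++\mathbb E_Q(h-e^\varepsilon M_{D'})_+.\tag{6}$$

*If each density is distributed under $Q$ as $e^{L-V/2}$ with $L\sim\mathcal N(0,V)$, the right side equals*

$$2h\,\mathbb E\big[\sinh(L-\varepsilon/2);\,L>\varepsilon/2\big]=\delta_0.\tag{7}$$

*Proof.* The left side of (6) is at most $\mathbb E_Q(M_D-e^\varepsilon M_{D'})_+$. Add and subtract $h$, and use $(x+y)_+\le x_++y_+$.

For (7), replace $L$ by $-L$ in the second expectation. Both integrands are then positive exactly on $\{L>\varepsilon/2\}$. There their sum is

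$$e^{L-V/2}-e^{\varepsilon-L-V/2}=2h\sinh(L-\varepsilon/2).$$

The factors $e^{\pm L-V/2}$ tilt the law of $L$ to $\mathcal N(\pm V,V)$. The integral is therefore

$$\Pr\{\mathcal N(V,V)>\varepsilon/2\}-e^\varepsilon\Pr\{\mathcal N(-V,V)>\varepsilon/2\}=G(\varepsilon,\mu).\qquad\square$$

### A.2 Proof of Theorem 1

Here $M_D=Re^{L-V/2}$, so

$$(M_D-h)_+=h\,(e^{L+\log R-\varepsilon/2}-1)_+,\qquad(h-e^\varepsilon M_D)_+=h\,(1-e^{L+\log R+\varepsilon/2})_+.$$

On $\{|L|\le\varepsilon/2\}$ both expressions vanish, with or without the factor $R$. Off that event $R=1$. Each term of (6) thus has the same value as without the message, and Lemma 1 gives $\delta\le\delta_0$. Condition (2) at $\varepsilon$ implies (2) at every $\varepsilon'\ge\varepsilon$, which gives the second claim.

For rule (3), take $\pi$ uniform. If $|L|>\varepsilon/2$, one entry of the minimum is below $1/k$, so $p=1/k$ and $R=1$. Otherwise both entries are at least $1/k$. In that case:

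- the true label has $R=kp\in[1,e^{\varepsilon/2-L}]$;
- each wrong label has $R=k(1-p)/(k-1)\in[e^{-\varepsilon/2-L},1]$.

So (2) holds. Finally,

$$1-p(L)\le(1-1/k)e^{-\varepsilon/2-L}+(1-e^{\varepsilon/2-\log k-L})_+.$$

Under $P_D$ we have $\mathbb Ee^{-L}=e^{-V/2}$ and $L-V/2\sim\mathcal N(V/2,V)$. Taking expectations gives $\mathrm{err}_k$. □

### A.3 Proof of Theorem 2(i)

*Construction.* Put $\lambda'=\max\{\lambda,\eta/2\}<\varepsilon$. For every $y$,

$$e^{-\lambda'}\max_aW(y\mid a)\le e^{\lambda'}\min_aW(y\mid a).$$

The left side sums to at most 1 and the right side to at least 1. A convex combination of the two sides is therefore a distribution $\pi$, and it satisfies $|\log(W(y\mid a)/\pi(y))|\le\lambda'$.

Let $b=\sqrt\mu$. Call the gate *open* if $|L_t|\le b$. The client draws $B$ from $W(\cdot\mid a)$ if the gate is open and from $\pi$ otherwise. Since $L_t\sim\mathcal N(s\mu^2/4,s\mu^2/4)$, the gate is open with probability $1-o(1)$. So $W$ is delivered.

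*Privacy.* Fix $D,D'$ with scores $L,L'$, and split $\mathbb E_Q(M_D-e^\varepsilon M_{D'})_+$ according to the two gates. Where both are closed, the densities are those of a client who always draws from $\pi$. By Lemma 1 this part is at most $\delta_0$.

Each other part is at most the $P_D$-probability that it occurs with $\log(M_D/M_{D'})>\varepsilon$. Put $F=(L_T-L_t)-(L'_T-L'_t)$. That event implies the following.

| Open gates | Implied event | Variance proxy |
|---|---|---|
| Both | $F>\varepsilon-\eta-2b$ | $(1-s)\mu^2$ |
| Only $D$ | $F-L'_t>\varepsilon-\lambda'-b$ | $(1-3s/4)\mu^2$ |
| Only $D'$ | $F+L_t>\varepsilon-\lambda'-b$ | $(1-3s/4)\mu^2$ |

To justify the last column, write each left side as $\sum_j\langle v_j,\bar Y_j\rangle/\kappa$ with $v_j$ predictable. After round $t$, $\|v_j\|\le2$. Up to round $t$, $\|v_j\|$ is 0 in the first row and 1 in the others. Under $P_D$ the drift is at most $2V$. The remainder is a martingale with conditionally Gaussian increments, whose total variance is at most the stated proxy. For small $\mu$, the Chernoff bound gives

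$$\delta\le\delta_0+\exp\Big(-\frac{(\varepsilon-\eta-2b-2V)^2}{2(1-s)\mu^2}\Big)+2\exp\Big(-\frac{(\varepsilon-\lambda'-b-2V)^2}{2(1-3s/4)\mu^2}\Big).$$

At $s=1$ the middle term is absent, because $F=0$. By (5), both claims follow with $\lambda'$ in place of $\lambda$.

*The case $\lambda'=\eta/2$.* Put $q=\sqrt{1-s}$. Then $\sqrt{1-3s/4}=\frac12\sqrt{1+3q^2}\le\frac12(1+q)$, so

$$\frac{1-\eta/(2\varepsilon)}{\sqrt{1-3s/4}}\ge\frac{1+(1-\eta/\varepsilon)}{1+q}\ge\min\Big\{1,\frac{1-\eta/\varepsilon}q\Big\}\ge\sqrt E.$$

Under (4) the second expression exceeds 1. Replacing $\lambda$ by $\lambda'$ therefore changes neither claim. □

### A.4 Proofs of Theorem 2(ii) and Corollary 1

We already have $\delta\ge\delta_0$. Put $\nu=\mu\sqrt{1-s}$.

*Step 1: the bound in $\eta$, for $s<1$.* Choose $y,a,a'$ attaining $\eta$. Take datasets with labels $a$ and $a'$ whose updates after round $t$ are $e_1$ and $-e_1$ respectively. Let $p$ and $q$ be their probabilities of $B=y$, so that $p\to W(y\mid a)$ and $q\to W(y\mid a')$.

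By freshness, the later updates are independent of $B$. Their two laws are Gaussians with identity covariance and means at distance $\nu$. Intersecting $\{B=y\}$ with the best event in the later updates gives

$$\delta\ge p\,G(\varepsilon+\log(q/p),\nu)=\delta_0^{(1-\eta/\varepsilon)^2/(1-s)+o(1)}.$$

*Step 2: a random neighbour.* For each label $a$, let $D_a$ have that label, with updates $e_1$ through round $t$ and $-e_1$ afterwards.

Let $v=(v_1,\dots,v_t)$, where each $v_j$ has first coordinate 0 and its other coordinates are independent uniform signs divided by $\sqrt{d-1}$. Let $D_v$ have any label, with updates $v_1,\dots,v_t$ followed by $e_1$. Define

$$X_v=\frac1{\sqrt t}\sum_{j\le t}\langle v_j,Y_j\rangle,\qquad X'=\frac1{\sqrt{T-t}}\sum_{j>t}\Big(\langle e_1,Y_j\rangle+\frac1\kappa\Big),$$

omitting $X'$ if $s=1$. These are independent normals of unit variance. Their means are $(0,0)$ under $D_a$ and $(m,\nu)$ under $D_v$, where $m=\mu\sqrt s/2$.

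Put $\sigma^2=m^2+\nu^2=(1-3s/4)\mu^2$ and $\ell_v=mX_v+\nu X'-\sigma^2/2$. Then $\ell_v\sim\mathcal N(-\sigma^2/2,\sigma^2)$ under $D_a$ and $\ell_v\sim\mathcal N(\sigma^2/2,\sigma^2)$ under $D_v$.

*Step 3: a client cannot react to a random neighbour's score.* Fix $x>0$. Let $A_v$ be either $\{\ell_v>x\}$ or $\{\ell_v<-x\}$, and put $\alpha=P_{D_a}(A_v)$, which does not depend on $v$. We claim that

$$\mathbb E_vP_{D_a}(A_v,\,B=y)=\alpha\,\big(W(y\mid a)+o(1)\big).\tag{8}$$

Let $f(X_v)=P_{D_a}(A_v\mid X_v)$ and $H=\mathbb E_vf(X_v)/\alpha$. Because $X'$ is independent of $(Y_{\le t},B)$, the left side of (8) equals $\alpha\,\mathbb E_{D_a}[H\,\mathbf 1\{B=y\}]$. Since $\mathbb EH=1$, it suffices to show that $\mathbb EH^2\to1$.

For an independent copy $v'$, the normals $X_v$ and $X_{v'}$ have correlation $\rho$, the average of $n=(d-1)t$ independent signs. Gaussian hypercontractivity (Nelson, 1973) states that $\mathbb Ef(Z)f(Z')\le\|f\|_{1+|\rho|}^2$ for $\rho$-correlated standard normals. As $0\le f\le1$ and $\mathbb Ef=\alpha$, this is at most $\alpha^{2/(1+|\rho|)}$.

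Put $c=2\log(1/\alpha)=O(\mu^{-2})$. Then

$$\mathbb EH^2\le\mathbb Ee^{c|\rho|}\le1+c\,\mathbb E\big[|\rho|e^{c|\rho|}\big]\le1+\frac c{\sqrt n}\sqrt{2e^{2c^2/n}}.$$

The last step uses Cauchy–Schwarz and $\mathbb Ee^{u\rho}\le e^{u^2/(2n)}$. The right side tends to 1 because $n\mu^4\to\infty$. This proves (8).

*Step 4: the bound in $\lambda$.* If $\lambda=0$ there is nothing to prove. Otherwise fix $0<\theta<\min\{\lambda,\varepsilon\}$ and put

$$x=\varepsilon-\theta,\qquad p=\Phi(\sigma/2-x/\sigma),\qquad q=\Phi(-\sigma/2-x/\sigma).$$

Let $k$ be the size of the output alphabet. One of two cases holds.

If $\sum_y\min_aW(y\mid a)<e^{-\theta}$, take $A_v=\{\ell_v>x\}$ and let $a(y)$ attain the minimum. Privacy gives

$$P_{D_v}(A_v,B=y)\le e^\varepsilon P_{D_{a(y)}}(A_v,B=y)+\delta.$$

Sum over $y$, average over $v$ and apply (8). For small $\mu$ we obtain $p\le e^xq+k\delta$.

If $\sum_y\max_aW(y\mid a)>e^\theta$, take $A_v=\{\ell_v<-x\}$ and let $a(y)$ attain the maximum. Apply privacy with the two datasets exchanged. The same summation gives $e^\theta p\le e^\varepsilon q+k\delta$.

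In both cases $k\delta\ge p-e^xq=G(x,\sigma)$. By (5),

$$\delta\ge\delta_0^{(1-\theta/\varepsilon)^2/(1-3s/4)+o(1)}.\tag{9}$$

Letting $\theta\uparrow\lambda$ proves Theorem 2(ii).

*The corollary.* Let $B$ be the guess and take $s=1$. Any subsequence has a further subsequence along which the laws of $B$ under the datasets $D_a$ converge to some channel $W$. Steps 2–4 use only this convergence to reach (9). They need neither positivity of $W$ nor $\eta<\varepsilon$. Since $\delta\le\delta_0^{1-o(1)}$, (9) forces $\lambda\le\varepsilon/2$. Hence

$$\frac1k\sum_aW(a\mid a)\le\frac{e^{\varepsilon/2}}k,\qquad\frac1k\sum_a\sum_{y\ne a}W(y\mid a)\ge\Big(1-\frac1k\Big)e^{-\varepsilon/2}.$$

This bounds the average success probability, and so the worst case. For rule (3), $L\to0$ in probability, so the success probability tends to $p(0)$, which is the stated value. □

### A.5 Proofs of Proposition 1 and Theorem 3

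Let $D_0,D_1$ be separated by $\tau$ at round $t$, and let $D'$ have $x_j\equiv-e_1$. Let $K_0,K_1,K'$ be the conditional laws of their side messages through round $t$, given $Y=Y_{\le t}$.

The law of $Y$ is the same under $D_0$ and $D_1$, so $\mathbb E\,\mathrm{TV}(K_0,K_1)\ge\tau$. By the triangle inequality, one of the two datasets, say $D$ with kernel $K$, satisfies

$$\mathbb E_D\,\theta(Y)\ge\tau/2,\qquad\theta(Y):=\mathrm{TV}\big(K(\cdot\mid Y),K'(\cdot\mid Y)\big).$$

*Proposition 1.* Take $t=T$. The chain rule and Pinsker's inequality give

$$\mathrm{KL}(P_D\|P_{D'})\ge\mu^2/2+2\,\mathbb E_D\theta^2\ge(\mu^2+\tau^2)/2.$$

The two guarantees in the statement bound KL by $\Lambda$ and by $\mu'^2/2$ respectively.

*Theorem 3.* Fix $b\in(0,\frac14]$. Let $A_Y$ be a set with $K(A_Y)-K'(A_Y)=\theta(Y)$. Post-process the side messages into one bit, equal to 1 with probability $\frac12+\frac b2(\mathbf 1_{A_Y}-\frac12)$, and discard all later side messages.

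Given $Y$, the two success probabilities of this bit lie in $[\frac14,\frac34]$ and differ by $b\theta/2$. Its likelihood ratio $R$ therefore satisfies, under $D'$ and given $Y$,

$$\mathbb ER=1,\qquad|R-1|\le2b,\qquad\mathrm{Var}\,R\ge b^2\theta^2.$$

Let $X$ be the likelihood ratio of $Y$, and let $\nu=2\sqrt{T-t}/\kappa>0$. Define $f(x)=\mathbb E(xe^{\nu Z-\nu^2/2}-e^\varepsilon)_+$. The later updates are independent of $(X,R)$, so

$$\delta\ge\mathbb E_{D'}f(XR),\qquad\delta_0=\mathbb E_{D'}f(X).$$

Direct differentiation gives $f''(x)=e^\varepsilon x^{-2}\phi_{\nu^2}(\log x-\varepsilon-\nu^2/2)>0$. Since $\theta>0$ with positive probability, the strict Jensen inequality gives $\delta>\delta_0$.

For the rate, apply Taylor's theorem on the event $\{|\log X|\le b\}$ and Jensen's inequality elsewhere. If $|\tilde R-1|\le2b$, then $|\log\tilde R|\le4b$ and $\tilde R^{-2}\ge\frac49$. Hence

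$$\delta-\delta_0\ge\tfrac29\,b^2\,\phi_{\nu^2}(\varepsilon+\nu^2/2+5b)\ \mathbb E_{D'}\big[\theta^2;\,|\log X|\le b\big].$$

By a change of measure and Cauchy–Schwarz, the last factor is at least

$$e^{-b}\big(\tau/2-P_D(|\log X|>b)\big)_+^2 .$$

Under $D$, $\log X\sim\mathcal N(s\mu^2/2,s\mu^2)$. The probability here is thus at most $\delta_0^{(b/\varepsilon)^2-o(1)}=o(\tau)$. It follows that $\delta-\delta_0\ge\delta_0^{(1+5b/\varepsilon)^2/(1-s)+o(1)}$. Let $b\downarrow0$. □

### A.6 Proof of Theorem 4

The variable $\ell$ in Algorithm 1 is the running log-density of the padded transcript against $Q$. Let $\ell_t$ be its value at line 2. Put $s_t=t/T$, $z=\varepsilon/\mu$ and $A'=A+\frac12$.

*The gate.* Under $P_D$, $\ell_t$ is a drift in $[0,\frac34s_tV]$ plus a martingale with variance proxy $\frac32s_tV$. The drift is at most $\sqrt{s_tV}$, because $V\le1$. The martingale exceeds $\sqrt{3s_tV\log(2/\beta)}$ in absolute value with probability at most $\beta$. So $\Pr(g_t=0)\le\beta$.

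*Telescoping.* Put $\psi_+(\ell)=(e^\ell-h)_+$ and $\psi_-(\ell)=(h-e^{\varepsilon+\ell})_+$. Define

$$U_\pm(\ell,u)=\mathbb E\,\psi_\pm(\ell-u/2+\sqrt uZ).$$

These are the call and put integrals of Black & Scholes (1973). Differentiating in $u$ gives

$$\partial_uU_\pm(\ell,u)=\tfrac h2\,\phi_u\big(\ell+(V-u)/2\mp\varepsilon/2\big).$$

Evaluate $U_\pm$ at the running log-density and the remaining update variance $u_t=(T-t)/\kappa^2$. Under $Q$, an update leaves the conditional mean of this process unchanged. The report in round $t$ raises it by $g_t\int_{u_t}^{u_t+w}\partial_uU_\pm(\ell_t,u)\,du$. The initial values $U_\pm(0,V)$ sum to $\delta_0$ by (7). The final values are the integrands of (6).

On $\{g_t=1\}$ and for $u\in[u_t,u_t+w]$, we have $|\ell_t|\le A\sqrt{s_tV}$ and $0\le V-u\le s_tV$. The argument of $\phi_u$ is then at least $\sqrt V(z-A'\sqrt{s_t})$ in absolute value. Lemma 1 gives

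$$\delta-\delta_0\le h\sum_t\int_{u_t}^{u_t+w}\phi_u\big(\sqrt V(z-A'\sqrt{s_t})\big)\,du.\tag{10}$$

Since $z-A'\ge1$, each integrand is increasing in $u$ on $(0,V]$.

*(i)* As $r\le\frac12$, we have $u_t+w\le V(1-s_t/2)$. With $\omega=s_t/2$ and $\gamma=\sqrt2A'$,

$$\frac{(z-\gamma\sqrt\omega)^2}{1-\omega}=z^2-\gamma^2+\frac{(z\sqrt\omega-\gamma)^2}{1-\omega}\ge z^2+\frac{z^2s_t}4-4A'^2,$$

where we used $(x-y)^2\ge x^2/2-y^2$. Substituting into (10), with $w=rV/T$,

$$\delta-\delta_0\le hr\sqrt{2V}\,\phi(z)\,e^{2A'^2}\,\frac1T\sum_{t\ge1}e^{-z^2t/(8T)}\le8\sqrt2\,r\,e^{2A'^2}\,\frac{h\sqrt V\phi(z)}{z^2}.$$

On the other hand, (7) can be written as

$$\delta_0=2h\,\phi(z)\int_0^\infty\sinh(\sqrt Vx)\,e^{-zx-x^2/2}\,dx.\tag{11}$$

Use $\sinh y\ge y$, $e^{-x^2/2}\ge1-x^2/2$ and $z^2\ge6$. This gives

$$\delta_0\ge2h\sqrt V\phi(z)(z^{-2}-3z^{-4})\ge h\sqrt V\phi(z)/z^2,$$

and (i) follows because $8\sqrt2<12$.

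*(ii)* For fixed $\varepsilon$, (11) gives $\delta_0\sim\varepsilon e^{\varepsilon/2}\phi(z)/z^3$. Dividing $\delta_0$ by $K$ thus requires increasing $z^2$ by $2\log K+o(1)$. The claim follows from $\kappa^2\propto z^2$, $z^2\sim2\log(1/\delta)$ and $\log K=O(\log(2/\beta))$.

*(iii)* Only rounds $t>sT$ appear in (10), and there $u\le(1-s)V$. Hence

$$\delta-\delta_0\le hrV\,\phi_{(1-s)V}\big(\sqrt V(z-A')\big)\le\delta_0^{1/(1-s)-o(1)}.\qquad\square$$

### A.7 Proof of Theorem 5

For each label $y$, let $\bar Y^{(y)}$ be the padded updates produced from the same $\xi$ and $\bar Z'$ when the initial message is forced to be $y$. In that run, $\bar x_t$ does not depend on $\xi_t,\dots,\xi_T$. So $\bar Z_t$ is standard Gaussian given the past, and $\bar Y^{(y)}$ is a run of (1) with fresh noise. Its final score is $V+\sum_t\xi_t/\kappa=L$.

Write $K(y\mid L,a)$ for rule (3). For any event $A$,

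$$P_D(B=y,\bar Y\in A)=\mathbb E\big[K(y\mid L,a)\,\mathbf 1\{\bar Y^{(y)}\in A\}\big].$$

Since $L$ is the score of $\bar Y^{(y)}$, the density against $Q$ is $M_D=e^{L_T-V/2}\,k\,K(B\mid L_T,a)$. This has the form treated in A.2, so $\delta\le\delta_0$. On $\{B=a\}$ the transcript equals $(a,\bar Y^{(a)})$, and $\Pr(B\ne a)\le\mathrm{err}_k$. □

## B Scope Relative to Other Accounting Methods and Mechanisms

**Realized privacy loss.** The closest earlier ideas are the output-dependent refunds of Hartmann et al. (2022) and Pan (2023), and the ex-post per-instance loss of Redberg & Wang (2021). The refunds are computed from public outputs. The per-instance loss depends on the data, as our score does, and Redberg & Wang study how to publish it. Here it stays hidden and controls another message. The individual filters of Feldman & Zrnic (2021) save budget on records with small updates, which fully clipped clients do not have.

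**Other uses of realized noise.** Ding et al. (2019) release the gap in noisy max and sparse vector at no cost in $\varepsilon$. Jiang et al. (2024) resample noise, which changes the main release. Our extensions keep the Gaussian updates as they are.

**Other mechanisms.** The room we use exists because Gaussian noise rarely reaches the loss allowed by a single pair $(\varepsilon,\delta)$. A designer free to replace the update channel could instead pass to pure LDP (Bun et al., 2018) or use PrivUnit (Bhowmick et al., 2018; Asi et al., 2022). We make no claim that the updates (1) are optimal.

**Borrowed techniques.** Comparing a local randomizer with a fixed reference distribution is standard (e.g. Feldman & Talwar, 2021). Step 3 of A.4 is the second-moment method for Gaussian mixtures (Ingster & Suslina, 2003).
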